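\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\SU}{\operatorname{SU}(2)}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title[A splitting theorem for log Sobolev constants]{A splitting theorem for logarithmic Sobolev constants on quotients of products of Heisenberg groups and of $\SU$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be the three-dimensional Heisenberg group or $\SU$ with its standard sub-Riemannian structure, and let $M$ be a homogeneous space of $K^n$. Gordina and Luo proved that the logarithmic Sobolev constant of the heat kernel measure on $M$ is at most that of $K$. We show that, at any fixed time, the optimal constants are equal if and only if $M$ splits off one of the factors $K$. If every factor is moved a definite amount by an element of the isotropy group of bounded size, then the constants differ by a gap independent of $n$. For connected isotropy groups in the Heisenberg case we also characterize the sequences of spaces along which the gap closes. The main step is to show that, unlike on Euclidean space, no function on $K$ is almost extremal for the heat kernels started at two different points. Its proof uses the poles of the heat kernel on the complexified group.
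\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Gross's logarithmic Sobolev inequality \cite{Gross75} for the heat kernel measure on $\R^d$, both the optimal constant and the extremal functions are known \cite{Carlen}. For hypoelliptic heat kernel measures much less is known. The inequality holds on the three-dimensional Heisenberg group $\HH$ by a theorem of H.-Q.~Li \cite{Li}, see also \cite{BBBC,Eldredge}, and on $\SU$ by \cite{BB12}. The optimal constant is unknown even on $\HH$, as noted in \cite{GL25}.

Following \cite{Gross92,GL22}, Gordina and Luo showed in \cite{GL} that the inequality passes from a Lie group $G$ to each homogeneous space $H\backslash G$ with the same constant. All their examples are homogeneous spaces of $G=K^n$ with $K=\HH$ or $K=\SU$. For these, tensorization gives the dimension-free bound
\begin{equation}\label{e.GL}
C(H\backslash K^n,t)\leqslant C(K,t)
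\end{equation}
between the optimal constants at time $t$. The method was extended to other inequalities in \cite{BGS}. It is remarked in \cite[Section 3]{GL} that it is unclear whether a quotient map preserves optimality.

The bound \eqref{e.GL} ignores the isotropy group $H$. We ask the inverse question: \emph{what does equality, or almost equality, in \eqref{e.GL} say about $H$?} In Theorem~\ref{t.main} we show that equality holds exactly when $H$ projects trivially to one of the factors, and we give a quantitative version which is uniform in $n$. The subgroup $H$ is only assumed to be closed. For connected $H$ in the Heisenberg case, Theorem~\ref{t.connected} gives a necessary and sufficient condition for almost equality. For instance, the constants of all isotropic Heisenberg groups and compact Heisenberg manifolds of dimension at least five stay a fixed distance below $C(\HH,t)$, and the constants of $\operatorname{SO}(3)$ and $\operatorname{SO}(4)$ are smaller than $C(\SU,t)$ for every $t$.

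Behind these results is a second question, which seems not to have been considered: \emph{can one function be extremal for the heat kernels started at two different points?} On $\R^d$ the exponentials are extremal for all starting points at once. Theorem~\ref{t.two} shows that on $K$ a function cannot be even almost extremal for two of them. Such functions would produce a solution of an overdetermined system whose coefficients involve the heat kernel. We continue the coefficients to the complexified group, restrict the system to a line along which the heat kernel has a pole, and exclude solutions by their monodromy. This needs neither the value of $C(K,t)$ nor the existence of extremal functions, and it determines neither. The gaps are obtained by compactness and are not explicit.

The closest rigidity statement we know is that of Ohta and Takatsu \cite{OT}, where equality in the Bakry--\'Emery logarithmic Sobolev inequality forces a weighted Riemannian manifold to split off a Gaussian line. There the sharp constant is given by a curvature bound, which is not available here. Our compactness argument is a version of Rothaus's alternative \cite{Rothaus}, and on $\HH$ it uses a defective inequality of the kind proved by Antonelli, Calzi and Gordina \cite{ACG}. The use of monodromy along an invariant complex curve is in the spirit of Ziglin's non-integrability method \cite{Ziglin}.

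Section~\ref{s.prelim} fixes the setting. The main results are stated and proved in Section~\ref{s.main}. Sections~\ref{s.heis} and~\ref{s.su} treat the two families of examples.

\section{Preliminaries}\label{s.prelim}

\subsection{The model groups}
The group $\HH$ is $\R^3$ with the product
\[
(x,y,z)\star(x',y',z')=\left(x+x',\,y+y',\,z+z'+\tfrac12(xy'-x'y)\right)
\]
and the left-invariant vector fields $X=\partial_x-\frac y2\partial_z$, $Y=\partial_y+\frac x2\partial_z$, $Z=\partial_z$. On $\SU$ we use the left-invariant vector fields generated by
\[
X=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
Y=\begin{pmatrix}0&i\\i&0\end{pmatrix},\qquad
Z=\begin{pmatrix}i&0\\0&-i\end{pmatrix}.
\]
Throughout, $K$ is one of these two groups. We put $\Delta=X^2+Y^2$, $\Gamma(f,f')=XfXf'+YfYf'$ and $|\nabla f|^2=\Gamma(f,f)$, and $d$ is the Carnot--Carath\'eodory distance. The Lie algebra carries the inner product for which $X,Y,Z$ are orthonormal. For $h\in K$ let $|h|=\min\{|W|:\exp W=h\}$, and for $h=(h_1,\dots,h_n)\in K^n$ let $|h|^2=\sum|h_i|^2$.

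\subsection{Heat kernels}
Fix $t>0$. Let $\mu=p\,dg$ be the heat kernel measure of $e^{t\Delta/2}$ started at the identity $e$, where $dg$ is Haar measure. The density $p$ is smooth and positive. On $\HH$, dilations are automorphisms which rescale time and change $|\cdot|$ by a bounded factor. So \emph{we take $t=1$ in all proofs concerning $\HH$}. With $r^2=x^2+y^2$, the L\'evy--Gaveau formula \cite{Gaveau} is
\begin{equation}\label{e.levy}
p=\frac{e^{-r^2/2}}{4\pi^2}\int_\R e^{-i\lambda z}\phi_r(\lambda)\,d\lambda,\qquad
\phi_r(\lambda)=\frac{\lambda/2}{\sinh(\lambda/2)}\,e^{-\frac{r^2}{2}\left(\frac\lambda2\coth\frac\lambda2-1\right)}.
\end{equation}
We also use the following bounds on $\HH$, for which see \cite{Li,Eldredge}:
\begin{equation}\label{e.bounds}
p(g)\leqslant c\,e^{-d(e,g)^2/c},\qquad |\nabla\log p|(g)\leqslant c\,(1+d(e,g)).
\end{equation}
On $\SU$, write $g_{11}=e^{iz}\cos r$. By \cite[Proposition 3.1]{BB09},
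\begin{equation}\label{e.bb}
p=\sum_{m\in\mathbb Z}\sum_{k\geqslant0}(2k+|m|+1)e^{-(2k(k+1)+(2k+1)|m|)t}e^{imz}(\cos r)^{|m|}P_k^{(0,|m|)}(\cos2r),
\end{equation}
where $P_k^{(0,m)}$ are the Jacobi polynomials.

\subsection{Logarithmic Sobolev constants}
The heat kernel measure started at $h\in K$ is $\mu^h=p^h\,dg$, where $p^h(g)=p(h^{-1}g)$. Let $\E_h(f)=\int|\nabla f|^2d\mu^h$. Its domain $\mathcal D(\E_h)$ is the closure of $C_c^\infty(K)$, and consists of all $f$ with $f,|\nabla f|\in L^2(\mu^h)$. Let
\[
\Ent_h(f^2)=\int f^2\log f^2\,d\mu^h-\int f^2d\mu^h\,\log\int f^2d\mu^h.
\]
We drop the subscript when $h=e$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The generator of $\E_h$ is $L_h=\Delta+\Gamma(\log p^h,\cdot)$.

\begin{notation}
We denote by $C=C(K,t)$ the least constant such that $\Ent(f^2)\leqslant C\,\E(f)$ on $\mathcal D(\E)$. It is finite by \cite{Li,BB12}. By left invariance, the \emph{deficit}
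\[
\dfc_h(f)=C\,\E_h(f)-\Ent_h(f^2)=\dfc_e\left(f(h\,\cdot)\right)
\]
is nonnegative for every $h$.
\end{notation}

Linearization gives the Poincar\'e inequality $2\operatorname{Var}_\mu(f)\leqslant C\,\E(f)$.

\subsection{Homogeneous spaces}
Let $H$ be a closed subgroup of $G=K^n$, and let $\pi:G\to M=H\backslash G$ be the quotient map. As in \cite{GL}, the heat kernel measure on $M$ is $\pi_\sharp\mu^{\otimes n}$, and $|\nabla f|\circ\pi=|\nabla(f\circ\pi)|$. Let $C(M,t)$ be the optimal logarithmic Sobolev constant on $C_c^\infty(M)$.

Equivalently, $C(M,t)$ is the optimal constant for $\mu^{\otimes n}$ on the class $\mathcal A_H$ of bounded smooth functions of finite energy on $G$ such that $F(hg)=F(g)$ for all $h\in H$. Indeed, $d(\cdot,H)$ is $1$-Lipschitz and descends to a proper function on $M$. Smoothing cutoffs of it by right convolution, we get uniformly bounded $\chi_j\in C_c^\infty(M)$ with $\chi_j\to1$ pointwise and $\sup|\nabla\chi_j|\to0$. Then $\chi_jF$ approximates $F$ in entropy and in energy.

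\section{Optimal constants on homogeneous spaces}\label{s.main}

\subsection{Main results}

\begin{theorem}\label{t.main}
Let $K$ be $\HH$ or $\SU$, let $t>0$, and let $H$ be a closed subgroup of $K^n$.
\begin{enumerate}
\item $C(H\backslash K^n,t)=C(K,t)$ if and only if there is an index $i$ such that $h_i=e$ for all $h\in H$. In that case $H\backslash K^n=K\times(H\backslash K^{n-1})$.
\item Let $0<R_0\leqslant R_1$. Suppose that for each $i$ there is an $h\in H$ with $|h_i|\geqslant R_0$ and $|h|\leqslant R_1$. Then
\[
C(H\backslash K^n,t)\leqslant C(K,t)-\delta,
\]
where $\delta=\delta(K,t,R_0,R_1)>0$ depends neither on $n$ nor on $H$.
\end{enumerate}
\end{theorem}

We deduce this from an inequality on the three-dimensional group.

\begin{theorem}\label{t.two}
Let $K$ be $\HH$ or $\SU$, $t>0$ and $0<R_0\leqslant R_1$. There is a $\delta_0>0$ such that
\[
\dfc_e(f)+\dfc_h(f)\geqslant\delta_0\left(\E_e(f)+\E_h(f)\right)
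\]
whenever $R_0\leqslant|h|\leqslant R_1$ and $f\in\mathcal D(\E_e)\cap\mathcal D(\E_h)$.
\end{theorem}

Sections~\ref{ss.poles} and~\ref{ss.rigid} show that the Euler--Lagrange equations for two starting points are incompatible. Section~\ref{ss.compact} supplies the compactness needed for Theorem~\ref{t.two}, and Section~\ref{ss.product} passes to products.

\subsection{The heat kernel on the complexified group}\label{ss.poles}
Let $K_\CC$ be $\CC^3$ or $\operatorname{SL}(2,\CC)$. Define holomorphic functions $a,b$ on $K_\CC$, numbers $a_k$ for $k\geqslant0$, and a number $a_*$ by
\[
\begin{array}{lllll}
\HH:& a=\frac{x^2+y^2}4+iz,& b=\frac{x^2+y^2}4-iz,& a_k=-k-\frac12,& a_*=\frac32,\\[4pt]
\SU:& a=g_{11},& b=g_{22},& a_k=e^{(2k+1)t},& a_*=e^{-3t}.
\end{array}
\]
Let $\Pi=\{a_k:k\geqslant0\}$.

\begin{lemma}\label{l.poles}
We have $p=P(a,b)$, where $P$ is a symmetric meromorphic function on $\CC^2$ which is holomorphic where $a,b\notin\Pi$. Moreover:
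\begin{enumerate}
\item there is a constant $c_0\neq0$ such that $P-c_0(a-a_0)^{-2}$ is holomorphic near $(a_0,b)$ for every $b\notin\Pi$;
\item if $b\notin\Pi\cup\{a_*\}$, then $P(\cdot,b)$ has a pole of order exactly three at $a_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we write $P=P_+(a,b)+P_+(b,a)$, where $P_+$ is meromorphic with poles only at $a\in\Pi$.

On $\HH$, the half-line $\lambda>0$ in \eqref{e.levy} gives
\[
4\pi^2P_+=\int_0^\infty\lambda e^{-\lambda(a+\frac12)}\,\mathcal G(\lambda,e^{-\lambda})\,d\lambda,\qquad
\mathcal G(\lambda,\sigma)=\frac{1}{1-\sigma}\exp\left(-\frac{(a+b)\lambda\sigma}{1-\sigma}\right).
\]
The coefficient of $\sigma^k$ in $\mathcal G$ is the $k$th Laguerre polynomial evaluated at $(a+b)\lambda$. It contributes to the integral a polynomial in $a+b$ and $(a-a_k)^{-1}$. Locally uniformly in $(a,b)$, the function $\mathcal G$ is bounded for $|\sigma|\leqslant1/\lambda\leqslant\frac12$. By Cauchy's estimate, the remainder after $m$ terms at $\sigma=e^{-\lambda}$ is $O(\lambda^me^{-m\lambda})$ for $\lambda\geqslant2$. It is $O(1/\lambda)$ for $\lambda\leqslant2$. Its contribution is therefore holomorphic for $\operatorname{Re}a>a_m$ and $b\in\CC$. The terms $k=0$ and $k=1$ are
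\[
(a-a_0)^{-2}\quad\text{and}\quad(a-a_1)^{-2}-2(a+b)(a-a_1)^{-3},
\]
which gives (1) and (2).

On $\SU$, we obtain from \eqref{e.bb}
\begin{align*}
P_+&=\sum_{k\geqslant0}e^{-2k(k+1)t}\sum_{m\geqslant0}\pi_k(m)\,(a/a_k)^m,\\
\pi_k(m)&=(2k+m+1)\sum_{j=0}^k\binom kj\binom{m+k+j}{j}(ab-1)^j,
\end{align*}
where the terms with $m=0$ are halved. Since $\pi_k$ is a polynomial in $m$, the sum over $m$ is a rational function with poles only at $a=a_k$. Also
\[
|\pi_k(m)|\leqslant(2k+m+1)2^{m+2k}(1+|ab-1|)^k.
\]
On a bounded set we have $|a/a_k|\leqslant\frac14$ for large $k$, so the tail of the sum over $k$ converges normally there. The term $k=0$ is $(1-a/a_0)^{-2}-\frac12$. The polynomial $\pi_1$ is quadratic with leading coefficient $ab-1$. This gives (1) and (2).
\end{proof}

We now introduce holomorphic coordinates $(\xi,u,s)$ on $\CC^3$, respectively on $\{a\neq0\}\subset\operatorname{SL}(2,\CC)$. Put $E=\partial_\xi+s\partial_u$. On $\HH$ take
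\[
(\xi,u,s)=\left(x+iy,\ a,\ \tfrac12(x-iy)\right),\quad\text{so that}\quad X+iY=\partial_s,\quad X-iY=2E.
\]
On $\SU$ take
\[
(\xi,u,s)=\left(\frac{g_{21}}a,\ -\frac1a,\ g_{12}\right),\quad\text{so that}\quad X-iY=-\frac2u\partial_s,\quad X+iY=-2u^2E.
\]
In both cases $b=\xi s-u$ and
\begin{equation}\label{e.coords}
\Gamma(f,f')=\rho\,(f_s\,Ef'+f'_s\,Ef),\qquad \Delta f=\rho\,(2Ef_s+f_u+\beta f_s),
\end{equation}
where $(\rho,\beta)=(1,0)$ on $\HH$ and $(\rho,\beta)=(2u,-s/u)$ on $\SU$. The fields $\partial_\xi,\partial_u,\partial_s$ are combinations of $X,Y,Z$ with holomorphic coefficients. Hence they also act, and commute, on smooth functions on the real points of the chart, and \eqref{e.coords} holds for such functions.

Let $u_0$ be the value of $u$ at $a=a_0$, and put $w=u-u_0$.

\begin{lemma}\label{l.line}
Let $h\in K$, $h\neq e$. There is a $\xi_0\neq0$ such that the restriction $Q(s)$ of $p^h$ to the line $\Lambda=\{\xi=\xi_0,\ w=0\}$ is meromorphic on $\CC$, with a pole of order two at some $s_0\neq0$ and a pole of order three at some $s_1$.
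\end{lemma}

\begin{proof}
We have $p^h=P(a^h,b^h)$, where $a^h(g)=a(h^{-1}g)$ and $b^h(g)=b(h^{-1}g)$. On $\HH$, let $h^{-1}=(x_1,y_1,z_1)$ and $\xi_1=x_1+iy_1$. On $\Lambda$,
\[
a^h=a_0+a(h^{-1})+\tfrac12\bar\xi_1\xi_0,\qquad b^h=(\xi_0+\xi_1)s+\tfrac12+b(h^{-1}).
\]
On $\SU$, let $(\alpha,\xi_1)$ be the first row of $h^{-1}$. On $\Lambda$,
\[
a^h=a_0(\alpha+\xi_1\xi_0),\qquad b^h=(\bar\alpha\xi_0-\bar\xi_1)s+\bar\alpha/a_0.
\]
Thus $a^h$ is constant on $\Lambda$. If $\xi_1\neq0$, it lies outside $\Pi\cup\{a_*\}$ for all but countably many $\xi_0$. If $\xi_1=0$, this holds for every $\xi_0$, because $h\neq e$ gives $a^h\notin\R$ on $\HH$ and $a^h\notin(0,\infty)$ on $\SU$.

For all but at most one $\xi_0$, the function $b^h$ is affine and nonconstant in $s$. Its value at $s=0$ is not $a_0$: it has positive real part on $\HH$, and modulus less than one on $\SU$. Now apply Lemma~\ref{l.poles} with the two variables interchanged.
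\end{proof}

\subsection{An overdetermined system}\label{ss.rigid}
The next statement is local, and $f$ is not assumed to be analytic.

\begin{proposition}\label{p.rigid}
Let $h\neq e$ and $v=\log(p^h/p)$. Let $O\subset K$ be open, $f\in C^\infty(O)$ and $c,\nu\in\R$. Suppose that on $O$ one of the following holds:
\begin{enumerate}
\item[(a)] $Lf=-\nu f$ and $\Gamma(f,v)=c$;
\item[(b)] $f>0$, $Lf=-\nu f\log f$ and $\Gamma(f,v)=cf$.
\end{enumerate}
Then $df=0$ on $O$.
\end{proposition}

\begin{proof}
Put $A=\Gamma(f,v)$ and $N=-Lf$. With $c'=0$ in case (a) and $c'=c$ in case (b), we have
\begin{equation}\label{e.AN}
dA=c'\,df,\qquad\Gamma(N,v)=\nu A+c'N.
\end{equation}

\emph{Step 1. The coefficients near the line.}
The derivatives of $\ell=\log p$ and of $v$ are meromorphic on $K_\CC$. Take $\Lambda$ and $Q$ from Lemma~\ref{l.line}. Fix a point $o\in\Lambda$ at which $s\neq0$, $b\notin\Pi$, and $p^h$ is holomorphic and nonzero. Call a function \emph{regular} if it is meromorphic on $K_\CC$ and holomorphic near $o$.

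By Lemma~\ref{l.poles}(1), $w^2p$ is regular and equals a nonzero constant on $\{w=0\}$. Hence $\ell_s/w$, $E\ell+2s/w$ and $Ev-2s/w$ are regular. So are
\[
\gamma=\frac1{\rho\,w\,Ev}\qquad\text{and}\qquad\kappa=\frac{v_s}{w\,Ev}.
\]
On $\Lambda$, where $\rho$ is a nonzero constant $\rho_0$, we have
\begin{equation}\label{e.online}
\gamma=\frac1{2\rho_0s},\qquad\kappa=\frac\eta s,\qquad\text{where }\eta=\frac{Q'}{2Q}.
\end{equation}
Let $V=\partial_s+w\kappa E$. By \eqref{e.coords}, $V=w\gamma\,\Gamma(\cdot,v)$, so that
\begin{equation}\label{e.transport}
f_s+w\kappa Ef=w\gamma A.
\end{equation}
Identities involving $f$ are understood on a dense open subset of $O$. Here we use that a nonzero meromorphic function on $K_\CC$ is finite and nonzero on a dense open subset of the real form $K$.

\emph{Step 2. A closed linear system.}
Consider the column vector
\[
\mathbf y=(A,N,f_\xi,f_u,U_0,U_1,U_2),\qquad (U_0,U_1,U_2)=(wf_{\xi\xi},\,wf_{\xi u},\,wf_{uu}).
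\]
We write $\equiv$ for equality up to $w$ times a linear combination of the entries of $\mathbf y$ with regular coefficients. By \eqref{e.AN}, $VA\equiv VN\equiv0$.

The fields $\partial_\xi$ and $\partial_u$ commute with $\partial_s$ and $E$. Differentiating \eqref{e.transport} once and using $dA=c'df$, we get
\[
Vf_\xi\equiv0,\qquad Vf_u\equiv\gamma A-\kappa(f_\xi+sf_u).
\]
Differentiating it twice and multiplying by $w$, we get for $i,j\in\{\xi,u\}$
\[
wVf_{ij}\equiv-\kappa\left(\delta_{iu}\,wEf_j+\delta_{ju}\,wEf_i\right).
\]
Since $Vw=\kappa sw$, this gives
\[
VU_0\equiv\kappa sU_0,\qquad VU_1\equiv-\kappa U_0,\qquad VU_2\equiv-\kappa sU_2-2\kappa U_1.
\]
Thus $V\mathbf y=\mathcal M\mathbf y$ for a $7\times7$ matrix $\mathcal M$ of regular functions.

Next write \eqref{e.transport} as $f_s=wT$ with $T=\gamma A-\kappa Ef$. By \eqref{e.coords},
\[
-N/\rho=2Ef_s+f_u+(E\ell+\beta)f_s+\ell_sEf.
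\]
Here $2Ef_s=2sT+2wET$, while $(E\ell+\beta)f_s\equiv-2sT$ and $\ell_sEf\equiv0$. Since $wET\equiv-\kappa wE^2f$, we obtain
\[
f_u+N/\rho-2\kappa\,(U_0+2sU_1+s^2U_2)\equiv0.
\]
This is a constraint $\mathbf r_0\mathbf y=0$, where $\mathbf r_0$ is a row of regular functions.

Define regular rows by $\mathbf r_{j+1}=V\mathbf r_j+\mathbf r_j\mathcal M$. Then $\mathbf r_j\mathbf y=0$ for every $j$. We claim that seven of these rows are linearly independent at $o$. Their determinant is then a nonzero meromorphic function on $K_\CC$, so $\mathbf y=0$ on a dense subset of $O$. Together with \eqref{e.transport} this gives $f_\xi=f_u=f_s=0$ there, and the proposition follows.

\emph{Step 3. Proof of the claim.}
Suppose that a nonzero vector is annihilated by all $\mathbf r_j(o)$. On $\Lambda$ we have $V=\partial_s$. Solve the linear differential equation $\mathbf y'=\mathcal M\mathbf y$ on $\Lambda$ with this vector as the initial value at $o$. All derivatives of $\mathbf r_0\mathbf y$ vanish at $o$, so $\mathbf r_0\mathbf y=0$.

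Denote the entries of this solution by $(2\rho_0A_0,\rho_0N_0,J,F,U_0,U_1,U_2)$. By Step 2 and \eqref{e.online}, $A_0$, $N_0$ and $J$ are constants, and
\begin{gather}
F'=-\eta F+\frac{A_0-\eta J}s,\quad U_0'=\eta U_0,\quad U_1'=-\frac\eta sU_0,\quad U_2'=-\eta U_2-\frac{2\eta}sU_1,\notag\\
F+N_0=\frac{2\eta}s\,(U_0+2sU_1+s^2U_2).\label{e.constraint}
\end{gather}
These identities persist under analytic continuation along paths which avoid $0$ and the zeros and poles of $Q$. Let $\zeta$ be a branch of $\sqrt Q$, so that $\zeta'=\eta\zeta$, and let $I$ be a primitive of $\zeta'/s$. Integrating, we find constants $k_0,k_1,k_2$ such that
\begin{equation}\label{e.solved}
\begin{gathered}
U_0=k_0\zeta,\qquad U_1=k_1-k_0I,\qquad\zeta U_2=k_2-2k_1I+k_0I^2,\\
(\zeta F)'=(A_0\zeta-J\zeta')/s.
\end{gathered}
\end{equation}

Near $s_0$ the function $\zeta$ is single-valued and has a simple pole. The residue of $\zeta'/s$ at $s_0$ is $s_0^{-2}\operatorname{Res}_{s_0}\zeta\neq0$. Going $m$ times around $s_0$ therefore adds $m\sigma$ to $I$ and $m\sigma'$ to $\zeta F$, for constants $\sigma\neq0$ and $\sigma'$. Multiply \eqref{e.constraint} by $\zeta$ and compare powers of $m$. The coefficient of $m^2$ gives $2s\eta k_0\sigma^2=0$, so $k_0=0$. The coefficient of $m$ then gives $\sigma'=-4k_1\sigma s\eta$. Since $s\eta$ has a pole at $s_0$, it is not constant, and so $k_1=0$.

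Now \eqref{e.constraint} reads $\zeta F=2k_2s\eta-N_0\zeta$. Differentiating and using \eqref{e.solved}, we obtain
\[
2k_2\,s\,(s\eta)'=\zeta\,\left[A_0+(N_0s-J)\eta\right].
\]
The left side and the bracket are meromorphic on $\CC$. If the bracket were not identically zero, then $Q=\zeta^2$ would be the square of a meromorphic function, contradicting its triple pole at $s_1$. So the bracket vanishes, and $k_2=0$. As $\eta$ has poles at the distinct points $s_0$ and $s_1$, the affine function $N_0s-J$ vanishes at both. Hence $N_0=J=A_0=0$, and then $F=0$. The solution is zero, which is a contradiction.
\end{proof}

\subsection{Almost extremal functions}\label{ss.compact}
We need to know that almost extremal functions do not escape to infinity. Sharp defective inequalities on H-type groups were obtained in \cite{ACG}. We include a short proof of the form that we use.

\begin{lemma}\label{l.defective}
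The embedding $\mathcal D(\E)\subset L^2(\mu)$ is compact, and there are $0<C'<C$ and $B\geqslant0$ such that
\begin{equation}\label{e.defective}
\Ent(f^2)\leqslant C'\E(f)+B\|f\|^2,\qquad f\in\mathcal D(\E).
\end{equation}
\end{lemma}

\begin{proof}
A bounded subset of $\mathcal D(\E)$ is precompact in $L^2_{\mathrm{loc}}$ by subellipticity. The squares of its elements are uniformly integrable by the logarithmic Sobolev inequality. This proves compactness.

For \eqref{e.defective}, let $f\in C_c^\infty(K)$ with $\|f\|=1$, and put $\psi=f\sqrt p$ and $U=-\log p$. Jensen's inequality and the Sobolev inequality in homogeneous dimension four \cite{VSC} give
\begin{equation}\label{e.sob}
\begin{aligned}
\Ent(f^2)-\int Uf^2d\mu&=\int\psi^2\log\psi^2dg\leqslant\log\int\psi^4dg\\
&\leqslant c+2\log\left(1+\E(f)+\int|\nabla U|^2f^2d\mu\right).
\end{aligned}
\end{equation}
On $\SU$ both $U$ and $\nabla U$ are bounded, so any $C'>0$ will do.

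On $\HH$, a direct computation (cf.\ \cite{BBBC,BB09}) shows that for functions of $(r,z)$
\[
\Gamma_2(F)=F_{rr}^2+\left(\frac{F_r}r-\frac{r^2}4F_{zz}\right)^2+\frac12(F_z+rF_{rz})^2\geqslant0.
\]
The heat semigroup preserves this class. So the Bakry--\'Emery interpolation \cite[Section 5.5]{BGL} gives $\Ent(F)\leqslant\frac12\int|\nabla F|^2F^{-1}d\mu$ for $F=\varepsilon+\overline{f^2}$, where the bar denotes the average over rotations about the $z$-axis. By the Cauchy--Schwarz inequality, letting $\varepsilon\to0$, we get $\Ent(\overline{f^2})\leqslant2\E(f)$. Since $U$ is rotation invariant, the variational formula for entropy yields
\[
\theta\int Uf^2d\mu\leqslant2\E(f)+\log\int p^{1-\theta}dg,\qquad0<\theta<1.
\]
By \eqref{e.bounds}, the last integral is finite and $|\nabla U|^2\leqslant c(c+U)$. Thus \eqref{e.sob} gives \eqref{e.defective} for every $C'>2$.

It remains to check that $C>2$. By \eqref{e.levy}, $(x,y)$ is a standard Gaussian vector under $\mu$. Given $(x,y)$, the variable $z$ has mean zero and variance $(1+r^2)/12$. For $f=x+\frac12yz$ we have $Xf=1-\frac14y^2$ and $Yf=\frac12z+\frac14xy$. Hence $\operatorname{Var}_\mu(f)=\frac{53}{48}$ and $\E(f)=\frac{39}{48}$, and the Poincar\'e inequality gives $C\geqslant\frac{106}{39}>2$.
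\end{proof}

\begin{lemma}\label{l.rothaus}
Let $f_j\geqslant0$ in $\mathcal D(\E)$ satisfy $\|f_j\|=1$, $\varepsilon_j:=\E(f_j)^{1/2}>0$ and $\dfc_e(f_j)=o(\varepsilon_j^2)$. Write $f_j=1+\varepsilon_j\varphi_j$. Then along a subsequence $\varepsilon_j\to\varepsilon<\infty$ and $\varphi_j\to\varphi$ in $L^2(\mu)$, with $\E(\varphi)=1$. Moreover, with $\nu=2/C$:
\begin{enumerate}
\item if $\varepsilon=0$, then $\varphi$ is smooth and $L\varphi=-\nu\varphi$;
\item if $\varepsilon>0$, then $f=1+\varepsilon\varphi\geqslant0$ is continuous, and on $\{f>0\}$ it is smooth and satisfies $Lf=-\nu f\log f$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e.defective} the $\varepsilon_j$ are bounded. We have $\E(\varphi_j)=1$ and
\[
\|f_j-1\|^2=2\Big(1-\int f_j\,d\mu\Big)\leqslant2\operatorname{Var}_\mu(f_j)\leqslant C\varepsilon_j^2.
\]
So we may assume that $\varepsilon_j\to\varepsilon$ and that $\varphi_j\to\varphi$ in $L^2(\mu)$ and almost everywhere. Then $\E(\varphi)\leqslant1$ and $2\int\varphi\,d\mu+\varepsilon\|\varphi\|^2=0$.

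Let $\Phi(x)=x^2\log x^2-x^2+1$. Put $\Phi_\varepsilon(x)=\varepsilon^{-2}\Phi(1+\varepsilon x)$ and $\Phi_0(x)=2x^2$. This is a nonnegative continuous function of $(\varepsilon,x)$, and $\int\Phi_{\varepsilon_j}(\varphi_j)\,d\mu\to C$ by assumption. The logarithmic Sobolev inequality if $\varepsilon>0$, or the Poincar\'e inequality if $\varepsilon=0$, gives
\begin{equation}\label{e.limit}
\int\Phi_\varepsilon(\varphi)\,d\mu\leqslant C\,\E(\varphi).
\end{equation}

Choose $\theta>1$ with $\theta C'<C$. Let $T_m$ be the truncation to $[-m,m]$, with $m$ so large that $\|\varphi-T_m\varphi\|<1$. We have $\Phi(1+x)\leqslant\sqrt\theta\,x^2\log_+x^2+c\,x^2$ for all $x$, and the $\varepsilon_j$ are bounded. So there is an $m'$ such that for all $j$
\[
\Phi_{\varepsilon_j}(x)\leqslant\theta\,(x-T_mx)^2\log_+(x-T_mx)^2\qquad\text{if }|x|>m'.
\]
Put $\psi_j=\varphi_j-T_m\varphi_j$. For large $j$ we have $\|\psi_j\|\leqslant1$, and so by \eqref{e.defective}
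\[
\int\psi_j^2\log_+\psi_j^2\,d\mu\leqslant\Ent(\psi_j^2)+\|\psi_j\|^2\leqslant C'\left(1-\E(T_m\varphi_j)\right)+(B+1)\|\psi_j\|^2.
\]
On $\{|\varphi_j|\leqslant m'\}$ the functions $\Phi_{\varepsilon_j}(\varphi_j)$ are uniformly bounded. The reverse Fatou lemma and the lower semicontinuity of $\E$ now give
\[
C\leqslant\int\Phi_\varepsilon(\varphi)\,d\mu+\theta C'\left(1-\E(T_m\varphi)\right)+\theta(B+1)\|\varphi-T_m\varphi\|^2.
\]
Let $m\to\infty$. As $\theta C'<C$, we conclude that $\E(\varphi)=1$ and that \eqref{e.limit} is an equality.

The equations in (1) and (2) are the Euler--Lagrange equations for this equality, and they hold weakly on $K$. In case (1), $\varphi$ is smooth by hypoellipticity. In case (2), $f\in L^4_{\mathrm{loc}}$ by the Sobolev inequality, so
\[
\Delta(f\sqrt p)=f\Delta\sqrt p-\nu\sqrt p\,f\log f\in L^3_{\mathrm{loc}}.
\]
Since $3$ exceeds half the homogeneous dimension, the $L^q$ estimates of \cite{RS} show that $f$ is locally H\"older continuous. On $\{f>0\}$ the nonlinearity is smooth, and iterating the H\"older estimates of \cite{RS} gives smoothness there.
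\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.two}]
Suppose that there are $f_j$ and $h_j$ with $R_0\leqslant|h_j|\leqslant R_1$ and
\[
\dfc_e(f_j)+\dfc_{h_j}(f_j)<j^{-1}\left(\E_e(f_j)+\E_{h_j}(f_j)\right).
\]
Replacing $(f_j,h_j)$ by $(f_j(h_j\,\cdot),h_j^{-1})$ if necessary, we may assume that $\E_{h_j}(f_j)\leqslant\E_e(f_j)$. We may also assume that $f_j\geqslant0$, $\|f_j\|=1$ and $h_j\to h\neq e$. Then Lemma~\ref{l.rothaus} applies to $f_j=1+\varepsilon_j\varphi_j$ and yields $\varepsilon$ and $\varphi$.

On a ball where $\varphi$ is not constant, the densities $p^{h_j}$ are uniformly bounded below. So $\liminf\E_{h_j}(\varphi_j)>0$, and therefore $\dfc_{h_j}(f_j)=o(\E_{h_j}(f_j))$. Let $m_j$ be the norm of $f_j$ in $L^2(\mu^{h_j})$. Lemma~\ref{l.rothaus} applies also to $f_j(h_j\,\cdot)/m_j=1+\tilde\varepsilon_j\tilde\varphi_j$, and yields $\tilde\varepsilon$ and $\tilde\varphi$. We have
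\begin{equation}\label{e.both}
1+\varepsilon_j\varphi_j=m_j\left(1+\tilde\varepsilon_j\tilde\varphi_j(h_j^{-1}\cdot)\right).
\end{equation}
Both the left side and the bracket have nonzero limits in $L^2_{\mathrm{loc}}$. Hence $m_j\to m\in(0,\infty)$, and $\varepsilon=0$ if and only if $\tilde\varepsilon=0$. Note that $L_h-L=\Gamma(v,\cdot)$ with $v=\log(p^h/p)$.

If $\varepsilon>0$, then $f=1+\varepsilon\varphi$ satisfies $Lf=-\nu f\log f$ and $L_hf=-\nu f\log(f/m)$ on $\{f>0\}$. So $\Gamma(f,v)=(\nu\log m)f$ there. By Proposition~\ref{p.rigid}(b), $f$ is locally constant on $\{f>0\}$. Being continuous and nonnegative, it is constant on $K$.

If $\varepsilon=0$, we use that $\tilde\varphi_j(h_j^{-1}\cdot)$ is an affine function of $\varphi_j$, by \eqref{e.both}. Both limits are nonconstant, so $\tilde\varphi(h^{-1}\cdot)=\alpha(\varphi+\alpha')$ for constants $\alpha\neq0$ and $\alpha'$. Hence $L\varphi=-\nu\varphi$ and $\Gamma(\varphi,v)=-\nu\alpha'$. By Proposition~\ref{p.rigid}(a), $\varphi$ is constant.

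In both cases we have contradicted $\E(\varphi)=1$.
\end{proof}

\subsection{From the group to its homogeneous spaces}\label{ss.product}
An element of $H$ may move all the coordinates at once. The next lemma controls the effect of this independently of $n$.

\begin{lemma}\label{l.semiconvex}
There is a constant $c_1=c_1(K,t)$ such that for all $g,h\in K$
\[
p(hg)\,p(h^{-1}g)\geqslant e^{-c_1|h|^2}p(g)^2.
\]
\end{lemma}

\begin{proof}
It suffices to show that $(\log p)''\geqslant-c_1|W|^2$ along each curve $\sigma\mapsto\exp(\sigma W)g$. On $\SU$ this follows from compactness.

On $\HH$ write $g=(\mathbf x,z)$ and $r=|\mathbf x|$. The curve is a straight line. At each of its points the velocity satisfies $|\mathbf x'|\leqslant|W|$ and $z'^2\leqslant(1+r^2)|W|^2$. Let $\mathbf b$ be a planar Brownian bridge from $0$ to $0$, and put
\[
S=S(\mathbf x)=\frac14\int_0^1|\mathbf b_\tau+\tau\mathbf x|^2d\tau.
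\]
L\'evy's formula \cite[Chapter XI, \S3]{RY} states that $\mathbb E\,e^{-\lambda^2S/2}=\phi_r(\lambda)$. Therefore
\[
p=(2\pi)^{-3/2}e^{-r^2/2}\,\mathbb E\,e^{\psi},\qquad\psi=-\frac{z^2}{2S}-\frac12\log S.
\]
We may differentiate under the expectation. Indeed, $\inf_{\mathbf x}S$ is a nonnegative quadratic form of infinite rank in $\mathbf b$, so it has negative moments of all orders.

Let $\langle\cdot\rangle$ denote expectation with the normalized weight $e^\psi$. Then $(\log p)''\geqslant-|\mathbf x'|^2+\langle\psi''\rangle$. Since $S''=|\mathbf x'|^2/6$ and $S'^2\leqslant S|\mathbf x'|^2/3$,
\begin{align*}
\psi''&=-\frac{(z'-zS'/S)^2}{S}+\frac{z^2S''}{2S^2}-\frac{S''}{2S}+\frac{S'^2}{2S^2}\\
&\geqslant-\frac{2z'^2+|\mathbf x'|^2}{S}-|\mathbf x'|^2\frac{z^2}{S^2}.
\end{align*}
So it is enough to bound $(1+r^2)\langle S^{-1}\rangle$ and $\langle z^2S^{-2}\rangle$.

The derivative of $\langle S^{-1}\rangle$ with respect to $z^2$ is $-\frac12$ times a variance, so $\langle S^{-1}\rangle$ is largest at $z=0$. There it equals
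\[
-\frac{p_{zz}}{p}=\frac{\int\lambda^2\phi_r\,d\lambda}{\int\phi_r\,d\lambda}\leqslant\frac{c}{1+r^2},
\]
because $\frac\lambda2\coth\frac\lambda2-1$ is comparable to $\min(\lambda^2,|\lambda|)$.

Finally, $\phi_r=\prod_{k\geqslant1}\chi_ke^{r^2(\chi_k-1)}$, where the functions $\chi_k=(1+\lambda^2/(2\pi k)^2)^{-1}$ are positive definite. Hence $\phi_r/\chi_1$ is positive definite, which means that $p_{zz}\leqslant4\pi^2p$. So $\langle z^2S^{-2}\rangle=p_{zz}/p+\langle S^{-1}\rangle$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
We start with (2). Let $F\in\mathcal A_H$ and fix $i$. For $\mathbf g\in K^{n-1}$, let $F_{\mathbf g}$ be $F$ as a function of the $i$th coordinate, with the other coordinates equal to $\mathbf g$. For almost every $\mathbf g$ we can put
\[
\mathsf e(\mathbf g)=\E(F_{\mathbf g}),\qquad\mathsf d(\mathbf g)=\dfc_e(F_{\mathbf g}).
\]
Let $\mathsf p$ be the density of $\mu^{\otimes(n-1)}$.

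Take $h=(h_i,h')\in H$ with $|h_i|\geqslant R_0$ and $|h|\leqslant R_1$. The invariance of $F$ gives $F_{h'\mathbf g}=F_{\mathbf g}(h_i^{-1}\cdot)$, so $\mathsf d(h'\mathbf g)=\dfc_{h_i^{-1}}(F_{\mathbf g})$. The same applies to $h^{-1}$. By Theorem~\ref{t.two}, for both signs and almost every $\mathbf g$,
\[
\delta_0\,\mathsf e(\mathbf g)\leqslant\mathsf d(\mathbf g)+\mathsf d(h'^{\pm1}\mathbf g).
\]
Apply Lemma~\ref{l.semiconvex} in each coordinate. It shows that for every $\mathbf g$ at least one of the two signs satisfies $\mathsf p(\mathbf g)\leqslant\vartheta\,\mathsf p(h'^{\pm1}\mathbf g)$, where $\vartheta=e^{c_1R_1^2/2}$. Since $\mathsf d\geqslant0$,
\[
\delta_0\,(\mathsf e\mathsf p)(\mathbf g)\leqslant(\mathsf d\mathsf p)(\mathbf g)+\vartheta\,(\mathsf d\mathsf p)(h'\mathbf g)+\vartheta\,(\mathsf d\mathsf p)(h'^{-1}\mathbf g).
\]
Integrate against Haar measure and put $\delta=\delta_0/(1+2\vartheta)$. We get $\int\mathsf d\mathsf p\geqslant\delta\int\mathsf e\mathsf p$, that is,
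\[
\int\Ent(F_{\mathbf g}^2)\,d\mu^{\otimes(n-1)}(\mathbf g)\leqslant(C-\delta)\int|\nabla_iF|^2d\mu^{\otimes n}.
\]
Summing over $i$ and using the subadditivity of entropy for product measures proves (2).

For (1), suppose that $H$ projects nontrivially to every factor. Choosing one element of $H$ for each $i$, we see that the hypothesis of (2) holds for some $R_0$ and $R_1$. So the inequality \eqref{e.GL} is strict. Conversely, if $h_i=e$ for all $h\in H$, then $\mathcal A_H$ contains $g\mapsto f(g_i)$ for every $f\in C_c^\infty(K)$. Hence $C(H\backslash K^n,t)\geqslant C$, and \eqref{e.GL} is an equality.
\end{proof}

\section{Homogeneous spaces of products of Heisenberg groups}\label{s.heis}

In this section $K=\HH$.

\subsection{Connected isotropy groups}
For a connected closed subgroup $H\subset K^n$ with Lie algebra $\mathfrak h$, put
\[
\tau(H)=\min_{1\leqslant i\leqslant n}\ \max\left\{|W_i|:W\in\mathfrak h,\ |W|\leqslant1\right\}.
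\]
This number vanishes exactly when one of the factors splits off. It also decides, uniformly in the dimension, whether \eqref{e.GL} is almost an equality.

\begin{theorem}\label{t.connected}
Let $K=\HH$ and $t>0$. Let $H_j\subset K^{n_j}$ be connected closed subgroups, with arbitrary $n_j$. Then $C(H_j\backslash K^{n_j},t)\to C(\HH,t)$ if and only if $\tau(H_j)\to0$.
\end{theorem}

\begin{proof}
If $\tau(H_j)\geqslant R_0>0$ along a subsequence, then Theorem~\ref{t.main}(2) with $R_1=1$ gives a uniform gap along it.

For the converse, consider one subgroup $H$. Let $i$ be an index at which $\tau=\tau(H)$ is attained. We construct an $H$-invariant map which is close to $g\mapsto g_i$.

Identify $K^n$ with its Lie algebra $V_1\oplus V_2$, where $V_1$ is horizontal and $V_2$ is the center. Let $\mathfrak e$ be the projection of $\mathfrak h$ to $V_1$. Write $g=\mathbf v+\mathbf w+\mathbf z$ with $\mathbf v\in\mathfrak e$, $\mathbf w\in V_1\ominus\mathfrak e$ and $\mathbf z\in V_2$. Then
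\[
g=\mathbf u\star\mathbf w,\qquad\mathbf u=\mathbf v+\mathbf z-\tfrac12[\mathbf v,\mathbf w].
\]
Left multiplication by $W\in\mathfrak h$ fixes $\mathbf w$, and adds $W+\frac12[W,\mathbf v]\in\mathfrak h$ to $\mathbf u$. Let $\operatorname{pr}$ be the orthogonal projection onto $\mathfrak h$. Then $(\mathbf u-\operatorname{pr}\mathbf u)\star\mathbf w$ is $H$-invariant. Its $i$th coordinate is
\[
\Psi(g)=g_i-\epsilon-\tfrac12[\epsilon,\mathbf w_i],\qquad\epsilon=(\operatorname{pr}\mathbf u)_i.
\]

Each of the three components of $\epsilon$ has the form $\langle\beta,\mathbf u\rangle$ with $|\beta|\leqslant\tau$. Under $\mu^{\otimes n}$, the vectors $\mathbf v$ and $\mathbf w$ are independent standard Gaussians, and the coordinates of $\mathbf z$ are independent and centered. The bilinear form $\langle\beta,[\cdot,\cdot]\rangle$ has Hilbert--Schmidt norm at most $\sqrt2\,|\beta|$. Hence $\epsilon$ and $\nabla\epsilon$ are $O(\tau)$ in $L^2$, with absolute constants. They are Wiener polynomials of degree at most two, so by hypercontractivity the same holds in each $L^q$, $q<\infty$. The components of $\mathbf w_i$ are linear forms on $V_1$ of norm at most one. It follows that $\Psi-g_i$ and $\nabla(\Psi-g_i)$ are $O(\tau)$ in $L^4$, uniformly in $n$.

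Fix a nonzero $f\in C_c^\infty(\HH)$. Then $f\circ\Psi\in\mathcal A_H$. By the chain rule, $f\circ\Psi-f(g_i)$ and its horizontal gradient are $O(\tau)$ in $L^2$, with constants depending only on $f$. So if $\tau(H_j)\to0$, then
\[
\liminf_{j\to\infty}C(H_j\backslash K^{n_j},1)\geqslant\Ent(f^2)/\E(f).
\]
Take the supremum over $f$ and use \eqref{e.GL}.
\end{proof}

\begin{remark}
The central subgroup $\{z_1=\dots=z_n\}$ has $\tau=n^{-1/2}$, although it moves every factor by arbitrary amounts. So the bound $|h|\leqslant R_1$ cannot be dropped from Theorem~\ref{t.main}(2).
\end{remark}

\subsection{The Grushin plane}
For $n=1$, Theorem~\ref{t.main} says that $C(H\backslash\HH,t)<C(\HH,t)$ for every nontrivial closed subgroup $H$. Taking the conjugates of $\exp(\R Y)$, we see that the Grushin plane has a strictly smaller constant than $\HH$, whatever the starting point.

\subsection{Non-isotropic and Heisenberg-like groups}
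The Heisenberg-like groups of \cite[Section 4]{GL} arise from the central subgroups $H=\{\mathbf z\in\R^n:\alpha\mathbf z=0\}$, where $\alpha$ is an $m\times n$ matrix. Here $\tau(H)$ is the least distance from a coordinate vector of $\R^n$ to the row space of $\alpha$. So \eqref{e.GL} is an equality exactly when the row space contains a coordinate vector.

For a single row with entries $\alpha_1,\dots,\alpha_n>0$ we obtain the non-isotropic Heisenberg group $\HH^n_\omega$ of dimension $2n+1$, and $\tau^2=1-\max_i\alpha_i^2/\sum_i\alpha_i^2$.

\begin{corollary}
Fix $t>0$. If $n\geqslant2$, then $C(\HH^n_\omega,t)<C(\HH,t)$. Along a sequence of such groups, of arbitrary dimensions, $C(\HH^n_\omega,t)\to C(\HH,t)$ if and only if $\max_i\alpha_i^2/\sum_i\alpha_i^2\to1$.
\end{corollary}

\subsection{Compact Heisenberg manifolds}
In the isotropic case $\alpha_1=\dots=\alpha_n$ with $n\geqslant2$, the subgroup $H$ contains the differences of coordinate vectors. So Theorem~\ref{t.main}(2), with $R_0=1$ and $R_1=\sqrt2$, applies to every closed subgroup containing $H$. This family is invariant under dilations, and we obtain the following.

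\begin{corollary}
There is an absolute constant $\delta>0$ such that
\[
C(M,t)\leqslant\left(C(\HH,1)-\delta\right)t
\]
for all $t>0$ and all homogeneous spaces $M$ of isotropic Heisenberg groups of dimension at least five. This includes these groups themselves and their compact nilmanifolds.
\end{corollary}

\section{Homogeneous spaces of products of $\SU$}\label{s.su}

The spaces $\mathbb{CP}^1=\operatorname U(1)\backslash\SU$, $\operatorname{SO}(3)=\{\pm I\}\backslash\SU$ and $\operatorname{SO}(4)=\{\pm(I,I)\}\backslash\SU^2$ are considered in \cite[Section 6]{GL}. In each case the isotropy group projects nontrivially to every factor.

\begin{corollary}
For every $t>0$, the optimal constants of $\mathbb{CP}^1$, $\operatorname{SO}(3)$ and $\operatorname{SO}(4)$ with the induced structures are strictly smaller than $C(\SU,t)$.
\end{corollary}

More generally, a subgroup of the center $\{\pm I\}^n$ of $\SU^n$ is a binary linear code, and a word of weight $k$ has $|h|=\pi\sqrt k$. Theorem~\ref{t.main}(2) gives a uniform gap for a family of groups which are all locally isometric to powers of $\SU$.

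\begin{corollary}
For $t>0$ and $k\geqslant1$ there is a $\delta(t,k)>0$ with the following property. If $H\subset\{\pm I\}^n$ is a subgroup and every coordinate lies in the support of a word of $H$ of weight at most $k$, then $C(H\backslash\SU^n,t)\leqslant C(\SU,t)-\delta(t,k)$.
\end{corollary}

\end{document}
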